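\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ZMF}{Z_{\text{G-MF}}}
\newcommand{\ZBP}{Z_{\text{G-BP}}}
\newcommand{\hf}{\widehat f}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\trdeg}{trdeg}
\DeclareMathOperator{\diag}{diag}

\title{When Gauged Variational Inference Is Exact}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The partition function of a Graphical Model (GM) can be bounded from below by optimizing a variational approximation over gauge transformations. Ahn, Chertkov and Shin introduced two such bounds for binary GMs, Gauged-MF (G-MF) and Gauged-BP (G-BP), and proved them exact on line graphs and alternating cycles. In this paper, we determine how far exactness extends. We first compute both bounds for every GM with at most one loop. We then find all simple graphs on which either bound is exact for a set of factors of positive measure. These graphs can have arbitrarily many loops, and on each of them exactness holds for an open set of factors. On every other graph it fails for almost all factors. The two lists differ: on a cycle with one chord, G-MF is exact for an open set of factors, while G-BP is almost never exact.
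\end{abstract}

\section{Introduction}

A Graphical Model (GM) describes a joint distribution as a product of local factors. Its normalization constant, the partition function, is hard to compute in general, and variational methods replace it by the value of an optimization problem \cite{WJ}. The mean-field (MF) method always gives a lower bound, but it is exact only for product distributions. Belief propagation (BP) \cite{YFW} is exact on trees. On loopy graphs it is guaranteed to give a lower bound only for special factors, e.g., log-supermodular ones \cite{Ruozzi}, and it can be far from the truth already on one frustrated cycle \cite{Weller}.

Gauge transformations (GT) \cite{CC}, like holographic transformations \cite{Valiant}, change the factors and preserve the partition function. Ahn, Chertkov and Shin \cite{ACS} optimized over the GTs that keep all factors non-negative, and obtained two lower bounds, Gauged-MF (G-MF) and Gauged-BP (G-BP). Their theorem states that both are exact on line graphs and on alternating cycles, i.e., cycles with an odd number of factors of negative determinant. Later work combined gauges with mini-bucket elimination \cite{ACSW} and with real stable polynomials \cite{CCM}. For bare BP, Watanabe \cite{Watanabe} recently showed that the Bethe value of a balanced Ising model is exact only when the nonzero couplings form a forest. For G-MF and G-BP, we know of no exactness result beyond that of \cite{ACS}, and of no converse.

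\medskip
\noindent{\bf Contribution.}
We extend the theorem of \cite{ACS} in two steps. First, we compute both bounds on every graph with at most one loop. They are exact on all trees. With one loop, both equal the smaller of the partition function and the top eigenvalue of the transfer matrix. Hence the sign condition of \cite{ACS} is also necessary, and it remains the right condition when trees are attached to the cycle.

Second, and this is our main result, we classify the graphs on which exactness holds for more than a null set of factors. Delete all bridges of the graph. For G-BP, the remaining pieces must be vertices or cycles, except for at most one, which may be a chain of two or three cycles. For G-MF, the exceptional piece may also be a cycle with one chord. On every such graph we construct an open set of positive GMs on which the scheme is exact. In particular, exactness is not confined to single loops, and G-MF solves GMs that G-BP cannot.

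Our constructions combine the vanishing conditions of the BP gauge \cite{CC} with the single zero entry used for alternating cycles in \cite{ACS}. The one-loop formula uses graph covers, in the spirit of \cite{Vontobel,Ruozzi}, and the eigenvector description of BP on a cycle \cite{Weiss}. The negative part of the classification is a dimension count based on stabilizers, a standard tool in the geometry of tensor networks \cite{LQY,BDG}.

\section{Preliminaries}

\subsection{Graphical model}

\noindent{\bf Forney-style model.}
Let $\Gamma=(\mathcal V,\mathcal E)$ be a finite connected simple graph with at least one edge. (For a disconnected graph, the partition function and both bounds are products over components.) A Forney-style GM \cite{Forney} has a variable $x_e\in\{0,1\}$ on each edge and a factor $f_a\ge0$ at each vertex. It defines
\[
p(x)=\frac1Z\prod_{a\in\mathcal V}f_a(x_a),\qquad Z=\sum_{x\in\{0,1\}^{\mathcal E}}\prod_{a\in\mathcal V}f_a(x_a),
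\]
where $x_a$ lists the variables on the edges at $a$. We assume $Z>0$. The entries of the factors are coordinates on the space of GMs on $\Gamma$. A GM is \emph{positive} if all its entries are positive, and \emph{generic} if they are algebraically independent over $\mathbb Q$. Lebesgue-almost every GM is generic.

\medskip
\noindent{\bf Transfer matrix.}
For an edge $e=\{a,b\}$, let $T_e(i,j)$ be the sum of $\prod_v f_v$ over all other variables, with $x_e=i$ in $f_a$ and $x_e=j$ in $f_b$. This is a non-negative $2\times2$ matrix with trace $Z$. Its eigenvalues are real, and we order them so that $\lambda_1\ge|\lambda_2|$. On a cycle, $T_e$ is the product of the factors, viewed as matrices.

\subsection{Mean-field and belief propagation}

For any distribution $q$ on $\{0,1\}^{\mathcal E}$,
\begin{equation}\label{eq:gibbs}
\sum_x q(x)\log\frac{\prod_a f_a(x_a)}{q(x)}=\log Z-\mathrm{KL}(q\,\|\,p)\le\log Z .
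\end{equation}
MF maximizes the left side over product distributions. BP looks for stationary points of its Bethe approximation \cite{YFW}. For a positive GM with one loop, the BP messages on the loop are principal eigenvectors of the transfer matrices \cite{Weiss}, and the BP estimate of $Z$ is $\lambda_1$.

\subsection{Gauge transformation}

A GT $\mathcal G$ assigns to each edge $\{a,b\}$ real $2\times2$ matrices with $G_{ab}^\top G_{ba}=\mathbb I$. Equivalently, the rows of $G_{ab}$ and the rows of $G_{ba}$ are dual bases of $\mathbb R^2$. The transformed factors
\[
\hf_a(x_a)=\sum_{x'_a}f_a(x'_a)\prod_{b\in\partial a}G_{ab}(x_{ab},x'_{ab})
\]
have the same partition function \cite{CC}. We call $\mathcal G$ \emph{admissible} if all $\hf_a$ are non-negative. Then $p_{\mathcal G}=Z^{-1}\prod_a\hf_a$ is a probability distribution.

\section{Exactness of gauge optimization}

The optimal values of the two schemes of \cite{ACS} are
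\[
\log\ZMF=\sup_{\mathcal G,\,q}\ \sum_xq(x)\log\frac{\prod_a\hf_a(x_a)}{q(x)},
\qquad
\ZBP=\sup_{\mathcal G}\ \prod_a\hf_a(0,\dots,0),
\]
where $\mathcal G$ is admissible and $q$ is a product distribution. G-BP is the case where $q$ is the point mass at $0$, so $\ZBP\le\ZMF\le Z$. A scheme is \emph{exact} if its value is $Z$. We do not require the supremum to be attained unless we say so.

\subsection{Graphs with at most one loop}

We begin with a formula for both values. The proof is in Appendix \ref{app:one}.

\begin{theorem}\label{thm:one}
For every GM and every edge $e$,
\[
\ZBP\le\ZMF\le\min\{Z,\lambda_1(T_e)\}.
\]
If $\Gamma$ is a tree, then $\ZBP=\ZMF=Z$. If $\Gamma$ has exactly one cycle and $e$ lies on it, then
\[
\ZBP=\ZMF=\min\{Z,\lambda_1(T_e)\},
\]
so each scheme is exact if and only if $\det T_e\le0$.
\end{theorem}

Line graphs and alternating cycles are special cases. The theorem also shows that trees are the only graphs on which a scheme is exact for \emph{all} positive GMs. Indeed, let $e$ lie on a cycle, and let every factor be the indicator that its arguments are equal. Then $T_e=\mathbb I$, so $\lambda_1(T_e)<Z$ for all nearby GMs. On a loopy graph, the natural question is therefore whether the exact GMs have positive measure.

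\subsection{Gauged mean-field}

The \emph{pieces} of $\Gamma$ are the components left after all bridges are deleted. A piece is \emph{plain} if it is a vertex or a cycle. We need three other shapes.
\begin{itemize}
\item A \emph{2-chain} consists of two cycles with exactly one common vertex.
\item A \emph{3-chain} consists of a cycle $C$ and two disjoint cycles, each having exactly one vertex in common with $C$.
\item A \emph{chorded cycle} is a cycle together with one edge between two non-adjacent vertices.
\end{itemize}

\begin{theorem}\label{thm:mf}
The following are equivalent.
\begin{enumerate}
\item[(a)] At most one piece of $\Gamma$ is not plain, and such a piece is a 2-chain, a 3-chain or a chorded cycle.
\item[(b)] G-MF is exact, with the optimum attained, on a nonempty open set of positive GMs on $\Gamma$.
\item[(c)] G-MF is exact for some generic GM on $\Gamma$.
\end{enumerate}
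In particular, if (a) fails then $\ZMF<Z$ for almost every GM on $\Gamma$.
\end{theorem}

The idea is as follows. An exact gauge turns $p$ into a product distribution, which forces many entries of the transformed factors to vanish. Up to scaling, a gauge has two parameters per edge, so it can create at most $2|\mathcal E|$ zeros in a generic GM. The graphs in (a) are those for which this budget suffices. We prove (a)$\Rightarrow$(b) in Appendix \ref{app:suff} and (c)$\Rightarrow$(a) in Appendix \ref{app:nec}. The implication (b)$\Rightarrow$(c) holds because generic GMs are dense.

\subsection{Gauged belief propagation}

For G-BP the product distribution has to be a point mass. This removes exactly one shape from the list. The proof is given together with that of Theorem \ref{thm:mf}.

\begin{theorem}\label{thm:bp}
The following are equivalent.
\begin{enumerate}
\item[(a)] At most one piece of $\Gamma$ is not plain, and such a piece is a 2-chain or a 3-chain.
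\item[(b)] G-BP is exact, with the optimum attained, on a nonempty open set of positive GMs on $\Gamma$.
\item[(c)] G-BP is exact for some generic GM on $\Gamma$.
\end{enumerate}
\end{theorem}

\section{Examples}

\noindent{\bf One loop.}
On a cycle of length $n$ with all factors equal to $\left[\begin{smallmatrix}1&w\\w&1\end{smallmatrix}\right]$, $w>0$, we have $Z=(1+w)^n+(1-w)^n$. Both schemes have the value $(1+w)^n+\min\{0,(1-w)^n\}$. They capture a negative loop correction in full, and none of a positive one.

\medskip
\noindent{\bf Many loops.}
Every graph whose cycles are vertex-disjoint satisfies (a) in both theorems, however many cycles it has. The graph $K_4$ minus an edge and the $2\times3$ grid are chorded cycles. On each of them, $\ZBP<\ZMF=Z$ holds on a set of positive measure. Subdividing the chord destroys this: on $K_{2,3}$ both schemes are almost never exact.

\medskip
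\noindent{\bf Denser graphs.}
A graph of minimum degree at least three violates (a). Indeed, some piece meets at most one bridge. This piece is not a single vertex and has at most one vertex of degree two, so it is not on the list. Grids of size at least $3\times3$ also violate (a). This covers the complete, 3-regular and grid graphs in the experiments of \cite{ACS}, although the symmetric factors sampled there are not generic.

\section{Conclusion and future research}

We have computed G-MF and G-BP on all graphs with at most one loop, and found all graphs on which either is exact with positive measure. Our results concern the global optima; they do not say that a local solver finds them. The negative parts of Theorems \ref{thm:mf} and \ref{thm:bp} also leave room for exactness in structured families, such as GMs containing equality factors. For these, Theorem \ref{thm:one} gives the necessary condition that $\det T_e\le0$ on every edge. It would be interesting to find a complete criterion for such families, and to extend the classification to larger alphabets.

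\appendix

\section{Proof of Theorem \ref{thm:one}}\label{app:one}

\noindent{\bf Upper bound.}
Fix an admissible gauge and a product distribution $q$. The gauge replaces $T_e$ by a similar matrix. Take $k$ copies of the transformed GM, cut $e$ in each, and reconnect the copies cyclically. The new GM has partition function $\tr T_e^k\le2\lambda_1^k$. The product of $k$ copies of $q$ achieves $k$ times the objective of $q$. Applying \eqref{eq:gibbs} and letting $k\to\infty$ gives $\ZMF\le\lambda_1$.

\medskip
\noindent{\bf Trees.}
Let $\{a,b\}$ be a bridge whose $b$-side is a tree. Summing the product of the factors of this tree over its internal variables gives a vector $m\ge0$ indexed by $x_{ab}$, its \emph{message}. Since $Z>0$, we have $m\ne0$.

\begin{lemma}\label{lem:tree}
For every $\eta>0$ there are gauges on $\{a,b\}$ and on the tree with the following properties. The transformed factors of the tree are non-negative, and their product at $0$ exceeds $1-\eta$. Both rows of $G_{ab}$ are non-negative and within $\eta$ of $m$.
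\end{lemma}

\begin{proof}
Let $m'$ be a standard basis vector not parallel to $m$. If $m$ is positive, take the rows of $G_{ab}$ to be $m-\varepsilon^2m'$ and $m+\varepsilon m'$. Otherwise take $m$ and $m+\varepsilon m'$. For small $\varepsilon>0$ the rows are as required, and the $0$-th coordinate of $m$ in this basis is at least $1/(1+\varepsilon)>1-\eta$. Moreover, every non-negative vector close enough to $m$ has non-negative coordinates.

By induction, apply the lemma to the subtrees below $b$, with a parameter $\eta'$. Contracting $f_b$ with one row for each subtree gives a non-negative vector, which tends to $m$ as $\eta'\to0$. The entries of $\hf_b$ are the coordinates of these vectors in the basis above. So the claims hold for small $\eta'$.
\end{proof}

If $\Gamma$ is a tree, apply the lemma to all edges at one vertex $a$. Then $\hf_a\ge0$, and $\hf_a(0,\dots,0)\to Z$ as $\eta\to0$. Hence $\ZBP=Z$.

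\medskip
\noindent{\bf One cycle.}
Contract each factor on the cycle with the messages of its attached trees. This gives non-negative matrices with $T_e=A_1\cdots A_n$. Apply Lemma \ref{lem:tree} to the attached trees. For any fixed values on the tree edges, the $i$-th factor of the cycle becomes a non-negative matrix that tends to $A_i$ as $\eta\to0$.

Suppose first that $\lambda_1=\lambda_2$. The discriminant of $T_e$ vanishes, so $T_e$ is triangular with both diagonal entries equal to $\lambda_1>0$. Thus $T_eu=\lambda_1u$ for a standard basis vector $u$. Each $A_i$ is invertible, so it maps positive vectors to positive vectors. Hence each $A_i\cdots A_nu$ has only one nonzero entry, and a single configuration of the cycle has weight $\lambda_1$. Relabel it as $0$ by permutation gauges. Letting $\eta\to0$ gives $\ZBP\ge\lambda_1$.

Otherwise $\theta=\lambda_2/\lambda_1$ lies in $(-1,1)$, because $Z>0$. It suffices to find gauges on the cycle that make all $A_i$ strictly positive, with the product of their $(0,0)$ entries close to $\min\{Z,\lambda_1\}$. Such gauges remain admissible for small $\eta$.

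Let $r,\ell$ be right and left eigenvectors of $T_e$ for $\lambda_1$. Put $r_i=A_{i+1}\cdots A_nr$ and $\ell_i^\top=\ell^\top A_1\cdots A_i$ for $1\le i\le n$. Then $\ell_i^\top r_i=\lambda_1\ell^\top r\neq0$. On the edge after $A_i$, use a basis $(r_i,r_i')$ with $r_i'\perp\ell_i$. In these bases $A_i$ becomes $\diag(1,\theta_i)$, multiplied by $\lambda_1$ when $i=1$, and $\prod_i\theta_i=\theta$. Now change every basis by the matrix with columns $(1,-\delta)$ and $(1,1)$, where $0<\delta<1$. This turns $\diag(1,\theta_i)$ into
\[
\frac1{1+\delta}\begin{bmatrix}1+\delta\theta_i&1-\theta_i\\ \delta(1-\theta_i)&\delta+\theta_i\end{bmatrix},
\]
which is positive whenever $-\delta<\theta_i<1$.

If $\theta\ge0$, rescale the $r_i'$ so that all $\theta_i\in[0,1)$, and let $\delta\to0$. The objective tends to $\lambda_1$. If $\theta<0$, fix $\delta\in(-\theta,1)$ and rescale so that $\theta_2=\dots=\theta_n=\tau<1$. Let $\tau\to1$, and then $\delta\to-\theta$. The objective tends to $\lambda_1(1-\theta^2)/(1-\theta)=\lambda_1+\lambda_2=Z$. Finally, $Z\le\lambda_1$ holds exactly when $\det T_e\le0$. \qed

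\section{Proof of Theorems \ref{thm:mf} and \ref{thm:bp}: sufficiency}\label{app:suff}

Assume (a). We prescribe zeros in the factors that make the distribution a product. We then show that the GMs which can be gauged into this pattern contain an open set.

\medskip
\noindent{\bf The pattern.}
The pieces and bridges form a tree. Root it at the piece that is not plain, or at any piece if all are plain. We write a configuration at a vertex as the list of its edges with value $1$, and use the following local names.
\begin{itemize}
\item The bridge from a piece to its parent is $g$.
\item In a chain, the cycles $C$ and $D$ meet at $v$. In a 3-chain, the third cycle $H$ meets $C$ at $w$. At these vertices, the edges on $C,D,H$ are $c,c'$; $d,d'$; and $h,h'$.
\item In a 3-chain, $P$ is one of the two paths from $v$ to $w$ on $C$. Its end edge is called $c$ both at $v$ and at $w$.
\item A chord is $z$. At every vertex other than $v,w$, the two edges of its piece other than $z$, if present, are $c,c'$.
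\end{itemize}
A vertex with two edges in its piece and no other role in Table \ref{tab} is \emph{ordinary}. The second column of the table lists the prescribed zeros. If the root is a single vertex, it has none.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Vertex & Zeros & Ones of test point & Derivatives of the zeros\\
\midrule
ordinary & $c,\ c'$ & $\emptyset$ & $t_c,\ t_{c'}$\\
non-root one-vertex piece & $g$ & $\emptyset$ & $t_g$\\
end of $g$ on a non-root cycle & $g,\ cc',\ gcc'$ & $\emptyset,\ c,\ gc'$ & $t_g-\bar t_{c'},\ t_{c'},\ t_c$\\
one vertex of a root cycle & $cc'$ & $c$ & $t_{c'}$\\
\midrule
$v$ & $cc',\ dd',\ cc'dd'$ & $c,\ d,\ cc'd'$ & $t_{c'}-\bar t_{d'},\ t_{d'},\ t_d$\\
$w$ & $c,\ c',\ hh',$ & $\emptyset,\ h,\ ch',$ & $t_c-\bar t_{h'},\ t_{c'},\ t_{h'},$\\
 & $chh',\ c'hh'$ & $cc'hh'$ & $t_h-\bar t_{c'},\ -\bar t_c$\\
inner vertex of $P$ & $c,\ c'$ & $\emptyset,\ cc'$ & $t_c-\bar t_{c'},\ t_{c'}-\bar t_c$\\
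\midrule
first end of $z$ & $c,\ c',\ cc'z$ & $\emptyset,\ cc'$ & $t_c-\bar t_{c'},\ t_{c'}-\bar t_c,\ t_z$\\
second end of $z$ & $cc',\ cz,\ c'z$ & $c,\ c',\ z$ & $t_c+t_{c'},\ t_c+t_z,\ t_{c'}+t_z$\\
\bottomrule
\end{tabular}
\caption{The zero pattern. Bridges to child pieces have value $0$ in all listed configurations.}
\label{tab}
\end{table}

Consider a configuration of nonzero weight. By induction from the leaves, it vanishes on every non-root piece and on its parent bridge. Indeed, once the child bridges are $0$, the zeros $c,c'$ at a vertex force its two cycle edges to agree, and the zeros at the end of $g$ then force all values to be $0$. The same argument handles a root that is a cycle or a 2-chain. In a 3-chain, $H$ is constant, so the zeros at $w$ force its two edges on $C$ to agree. Then $v$ forces $C$ and $D$ to be $0$, and $w$ forces $H$ to be $0$. In a chorded cycle, both paths between the ends of $z$ are constant. The six zeros at these ends exclude the six cases in which some path has value $1$.

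Thus the distribution is the point mass at $0$, except that $x_z$ may be random if there is a chord. In both cases it is a product distribution. So if an admissible gauge brings a GM into this pattern, then G-MF attains $Z$, and so does G-BP when there is no chord.

\medskip
\noindent{\bf An open set.}
For each vertex $a$ and edge $e=\{a,b\}$, consider the gauge
\[
G_{ab}=\begin{bmatrix}1&0\\t&1\end{bmatrix},\qquad G_{ba}=\begin{bmatrix}1&-t\\0&1\end{bmatrix}.
\]
We call its parameter $t_e$ when seen from $a$, and $\bar t_e$ when seen from $b$. To first order, these gauges change the entry $f_a(X)$ by
\begin{equation}\label{eq:der}
\sum_{e\in X}t_e\,f_a(X\setminus e)-\sum_{e\notin X}\bar t_e\,f_a(X\cup e).
\end{equation}
Let $\Lambda$ be the linear space of real factor families with the prescribed zeros. Suppose that, at some point of $\Lambda$, the linear forms \eqref{eq:der} of the prescribed zeros are independent. This is a Zariski-open condition, so it also holds at a point $f^\circ\in\Lambda$ whose other entries are all positive. The map that applies a gauge to a point of $\Lambda$ is then a submersion at $(\mathbb I,f^\circ)$. Hence every family near $f^\circ$ is gauge equivalent to a non-negative point of $\Lambda$. Every neighborhood of $f^\circ$ contains a nonempty open set of positive GMs, and (b) follows.

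It remains to check independence at one test point. Set the entries in the third column of Table \ref{tab} to $1$, and all other entries to $0$. The forms \eqref{eq:der} are then those in the last column. Each vertex displays as many unbarred parameters as forms, except that $w$ displays one fewer. In a 3-chain one further parameter occurs, namely $t_c$ of $v$, which appears barred at the next vertex of $P$. It therefore suffices to show that if all forms vanish, so do all parameters occurring in them.

The parameters of ordinary vertices vanish. Outside a 3-chain, every barred parameter in the table belongs to an ordinary vertex, and the claim can be read off row by row. In a 3-chain, $\bar t_{d'}$ at $v$ and $\bar t_{h'}$ at $w$ belong to ordinary vertices. So $t_{c'}=t_{d'}=t_d=0$ at $v$, and $t_c=t_{c'}=t_{h'}=\bar t_c=0$ at $w$. The forms along $P$ say that all parameters pointing towards $w$ are equal, and that all parameters pointing towards $v$ are equal. Both common values are $0$, because $\bar t_c=t_c=0$ at $w$. Finally, $\bar t_{c'}$ at $w$ belongs to an ordinary vertex or is $t_{c'}$ of $v$. So it vanishes, and then $t_h=0$. \qed

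\section{Proof of Theorems \ref{thm:mf} and \ref{thm:bp}: necessity}\label{app:nec}

We first show how to count conditions on a generic GM, and that an exact optimum is attained. We then determine the shape of a piece, and finally exclude two pieces that are not plain. In this appendix the original factors may have entries of either sign; only the transformed factors must be non-negative.

\subsection{Counting conditions}

The \emph{slope} of a nonzero vector $(u_0,u_1)$ is $u_1/u_0$. An infinite slope is ignored when slopes are adjoined to a field. Row $i$ of $G_{ab}$ is perpendicular to row $1-i$ of $G_{ba}$, so their slopes generate the same field, and we count them as one. Thus each edge carries two slopes.

\begin{lemma}\label{lem:count}
Let $L\subseteq L'\subseteq\mathbb R$ be fields, and let the coordinates of $f\in\mathbb R^n$ be algebraically independent over $L$. If $f$ lies on a variety of codimension $N$ defined over $L'$, then $N\le\trdeg_LL'$.
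\end{lemma}

\begin{proof}
We have $n\le\trdeg_LL'+\trdeg_{L'}L'(f)\le\trdeg_LL'+n-N$.
\end{proof}

We always take $L'$ to be generated over $L$ by slopes, with $L=\mathbb Q$ unless stated otherwise. After the rows are rescaled, the transformed entries are linear coordinates defined over $L'$. All conditions below are unaffected by this rescaling. A vanishing entry counts as one condition. A slice with $j$ indices having rank at most one counts as $2^j-j-1$ conditions. Conditions on disjoint sets of entries add. In particular, a gauge creates at most $2|\mathcal E|$ zeros in a generic GM.

For $U\subset\mathcal V$, the edges leaving $U$ are its \emph{legs}. The \emph{contraction} $f_U$ is the tensor on the legs obtained by summing $\prod_{a\in U}f_a$ over the edges inside $U$. The contraction $\hf_U$ of the transformed factors is the transform of $f_U$ by the gauges on the legs. Put $\kappa_2=0$, $\kappa_3=2$, and $\kappa_k=3$ for $k\ge4$.

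\begin{lemma}\label{lem:generic}
In a generic GM, let $U$ be connected with $k$ legs.
\begin{enumerate}
\item[(i)] If some vertex of $U$ reaches all legs by edge-disjoint paths in $U$, as is always the case for $k\le3$, then $f_U$ is generic. Disjoint sets of this kind give jointly generic tensors.
\item[(ii)] A rational polynomial that is nonzero at the equality tensor $e_0^{\otimes k}+e_1^{\otimes k}$ is nonzero at $f_U$. In particular, $f_U$ has rank greater than one if $k\ge2$.
\item[(iii)] For $k\ge2$, the $GL_2(\mathbb C)^k$-orbit of $f_U$ has dimension at least $2k+\kappa_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
A rational polynomial in the entries that vanishes at a generic GM vanishes identically. So it suffices to exhibit suitable special factors.

For (i), every tensor is a value of $f_U$: place it at the given vertex, copy values along the paths, and pin the other edges to $0$. For (ii), take all factors to be equality tensors.

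For (iii), the orbit dimension is the rank of a matrix of rational polynomials, so one example is enough. For $k=2,3$ the equality tensor has orbit dimension $4$ and $8$, respectively (cf.\ \cite{DVC}). For $k\ge4$, consider
\[
\sum_{i,j}M_{ij}\,e_i^{\otimes l}\otimes e_j^{\otimes(k-l)},\qquad 2\le l\le k-2,
\]
with $M$ invertible and without zero entries. Some such tensor is a value of $f_U$. To see this, take a spanning tree of $U$ and pin the other edges inside $U$ to $0$. If a tree edge has at least two legs on each side, insert $M$ on it and use equality factors. If not, orient each tree edge towards the side with more legs; a sink satisfies (i).

The diagonal generators of the group rescale rows and columns of $M$, which gives three tangent directions. An off-diagonal generator on one of the first $l$ legs gives $e_s\otimes\sum_jM_{ij}e_j^{\otimes(k-l)}$, where $s$ is the string $i\cdots i$ with that leg flipped. These $2l$ vectors are independent. For $l\ge3$ the strings are distinct, and for $l=2$ each string occurs with two different rows of $M$. The other legs give $2(k-l)$ vectors in the same way. The three groups of vectors have disjoint supports, so the dimension is at least $2k+3$.
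\end{proof}

\subsection{Product gauges}

A \emph{product gauge} is an admissible gauge for which $p_{\mathcal G}$ is a product distribution.

\begin{lemma}\label{lem:attain}
Let $\Gamma$ have minimum degree at least two and not be a cycle. If G-MF is exact for a generic GM on $\Gamma$, then a product gauge exists. If G-BP is exact, it can be chosen so that $p_{\mathcal G}$ is a point mass.
\end{lemma}

\begin{proof}
Take a sequence of feasible pairs with $\mathrm{KL}(q\,\|\,p_{\mathcal G})\to0$. Pass to a subsequence along which $q$ and the directions of all rows converge. Call an edge \emph{degenerate} if its limiting rows are linearly dependent. The angle between the rows on one side of an edge and the corresponding angle on the other side add up to $\pi$. So on one side of a degenerate edge $e$, its \emph{head}, both directions tend to the same vector $m_e$. The rows on the other side, the \emph{tail}, span the dual cone. Every vector $u$ with $u\cdot m_e>0$ eventually lies in that cone.

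Admissibility says that the multilinear form $f_a$ is non-negative on the product of the cones spanned by its rows. Let $a$ be the tail of $k_a$ edges and meet $j_a$ non-degenerate edges. Insert $m_e$ on the edges with head $a$, and limiting rows on the non-degenerate edges. The resulting form is non-negative on the product of the $k_a$ closed half-planes $\{u:u\cdot m_e\ge0\}$. Each half-plane contains both $m_e^\perp$ and $-m_e^\perp$. So the form vanishes whenever its arguments are taken from $\{m_e,m_e^\perp\}$ and at least one is $m_e^\perp$.

The limiting rows on a non-degenerate edge are a basis, so the same holds with standard basis vectors on those edges. This gives $(2^{k_a}-1)2^{j_a}$ linear conditions that involve only the slopes of the $m_e$. By Lemma \ref{lem:count},
\[
\sum_a(2^{k_a}-1)2^{j_a}\le\sum_ak_a .
\]
Hence every tail vertex has $k_a=1$ and $j_a=0$. It is then the head of $\deg a-1\ge1$ edges. There are as many degenerate edges as tail vertices, so every tail vertex has degree two and every head is a tail vertex. If a degenerate edge existed, $\Gamma$ would therefore be a cycle.

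So no edge is degenerate. Positive diagonal gauges do not change $p_{\mathcal G}$, so we may normalize the rows on one side of each edge. The gauges then converge to an admissible gauge. By Pinsker's inequality, its distribution is the limit of $q$.
\end{proof}

Given a product gauge, call an edge \emph{free} if its variable takes both values with positive probability, and \emph{fixed} otherwise. Relabel so that fixed variables equal $0$. For any set of edges, the \emph{face} consists of the configurations that are $0$ on the fixed ones. For every $U\subset\mathcal V$,
\begin{equation}\label{eq:face}
\hf_U\text{ is positive and of rank one on the face,}\qquad \hf_U\,\hf_{\mathcal V\setminus U}=0\text{ off the face.}
\end{equation}
The second claim holds because the product is $Z$ times a marginal of $p_{\mathcal G}$. For the first, note that all $\hf_a$ are positive on the face. Since $\Gamma$ is simple, two edges at $a$ meet at no other vertex. So the mixed second difference of $\log\hf_a$ in two free edges equals that of $\log p_{\mathcal G}$, which is $0$. Thus $\hf_a$ has rank one on the face. Now let the legs of $U$ lie in the face. An internal configuration off the face contributes nothing to $\hf_U$, for otherwise it would extend by zeros to a configuration of positive probability. So on the face, $\hf_U$ is a contraction of positive rank-one tensors.

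\subsection{Bridgeless graphs}

Throughout this subsection, $\Gamma$ is bridgeless, the GM is generic, and a product gauge is fixed. Every nonempty proper vertex set has at least two legs. Hence both sides of a cut with two or three edges are connected, and their contractions are jointly generic.

\begin{lemma}\label{lem:cuts}
Let $F,F'$ be the transformed contractions of the two sides of a cut.
\begin{enumerate}
\item[(i)] A two-edge cut has at most one free edge. If it has none, the supports of $F,F'$ are $\{00,11\}$ and $\{00,01,10\}$, in some order. If it has one, both supports have size three.
\item[(ii)] A three-edge cut has exactly one free edge. Write its index last. For each $i\in\{0,1\}$ there is $y_i\in\{0,1\}^2$ such that $F(y_i,\cdot)$ has support $\{i\}$ and $F'(y_i,\cdot)$ has support $\{1-i\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Both matrices are invertible, so by \eqref{eq:face} the two edges cannot both be free. Each support contains the diagonal or the antidiagonal, and the supports meet exactly in the face. This leaves only the stated options.

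(ii) There are six slopes. With no free edge, \eqref{eq:face} gives seven zeros, contradicting Lemma \ref{lem:count}. With three free edges, $F$ has rank one, which is impossible. With two free edges, write the fixed index last. Then
\[
\det F(\cdot,\cdot,0)=\det F'(\cdot,\cdot,0)=\sum_yF(y,1)F'(y,1)=0 .
\]
These three conditions do not depend on the gauges of the free edges. They involve only two slopes, again a contradiction.

So exactly one edge is free. For each $y\ne00$, the vectors $F(y,\cdot)$ and $F'(y,\cdot)$ have disjoint supports. There are at most six zeros in total, so these supports are complementary. Suppose that $y_i$ does not exist. Then for each $y\neq 00$, either one of the two vectors vanishes, or $F(y,i)=F'(y,1-i)=0$. The first case involves no slope of the free edge, and the second always involves the same one. This gives six conditions on five slopes, a contradiction.
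\end{proof}

\begin{lemma}\label{lem:env}
Let $U$ be connected with $k\ge2$ legs, of which $j$ are free, and let $\hf_U$ have $s$ nonzero entries. Over any field $L$ containing the entries of $f_U$, the slopes on the legs have transcendence degree at most $s-2^j+j+1-\kappa_k$.
\end{lemma}

\begin{proof}
Let $Y$ be the variety of tensors that vanish outside the support of $\hf_U$ and have rank at most one on the face. Then $\dim Y=s-2^j+j+1$. The variety $W=\{g\in GL_2(\mathbb C)^k:gf_U\in Y\}$ is defined over $L$ and contains our gauge. By Lemma \ref{lem:generic}(iii), the stabilizer of $f_U$ has dimension at most $2k-\kappa_k$. So $\dim W\le\dim Y+2k-\kappa_k$. Since $W$ is invariant under rescaling the $2k$ rows, its image in the space of slopes has dimension at most $\dim Y-\kappa_k$.
\end{proof}

A \emph{junction} is a vertex of degree four whose removal leaves two components, each joined to it by two edges.

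\begin{lemma}\label{lem:vertex}
Every vertex has degree two, has degree three, or is a junction.
\end{lemma}

\begin{proof}
Let $U_1,\dots,U_m$ be the components of $\Gamma-a$, with $k_i,j_i,s_i$ as in Lemma \ref{lem:env}, and put $j=\sum_ij_i$. The support of $\hf_{\mathcal V\setminus a}$ has size $\prod_is_i$. By \eqref{eq:face}, $\hf_a$ vanishes on this support outside the face, and has rank one on the face. These are $\prod_is_i-j-1$ conditions. Apply Lemmas \ref{lem:count} and \ref{lem:env}, with $L$ generated by the entries of the other factors. We obtain
\[
\prod_is_i-\sum_is_i+\sum_i\kappa_{k_i}\le1+\sum_iw_i,\qquad w_i=2j_i+1-2^{j_i}\le1 .
\]
If $m=1$, then $\kappa_{k_1}\le2$, so $k_1\le3$. Let $m\ge2$. By Lemma \ref{lem:generic}(ii), $s_i\ge2^{j_i}+1$, so $\sigma_i=s_i-2\ge\max\{0,w_i\}$. Therefore
\[
\prod_is_i-\sum_is_i\ge2^m-2m+(2^{m-1}-1)\sum_i\sigma_i\ge2^m-2m+\sum_iw_i .
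\]
Hence $2^m-2m+\sum_i\kappa_{k_i}\le1$, which forces $m=2$ and $k_1=k_2=2$.
\end{proof}

By Lemma \ref{lem:cuts}(ii), a vertex of degree three has exactly one free edge. We call this edge a \emph{chord}.

\begin{lemma}\label{lem:chord}
Both ends $a,b$ of a chord have degree three. The graph $\Gamma-\{a,b\}$ has two components, each joined by one edge to $a$ and by one edge to $b$.
\end{lemma}

\begin{proof}
Let $z=\{a,b\}$ be the free edge at a vertex $a$ of degree three. If $\deg b\ne3$, then by Lemma \ref{lem:vertex} the edge $z$ lies in a two-edge cut, whose other edge is fixed. The symmetric difference of this cut and the cut around $a$ is a bridge or a three-edge cut without a free edge. Both are impossible. So $\deg b=3$, and the four legs of $U=\mathcal V\setminus\{a,b\}$ are fixed. If $U$ is disconnected, the claim follows because $\Gamma$ is bridgeless. We assume that $U$ is connected and derive a contradiction.

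View $\hf_U$ as a $4\times4$ matrix $R(y,u)$, where $y\in\{0,1\}^2$ is on the legs at $a$ and $u\in\{0,1\}^2$ is on the legs at $b$. Let $A(y),B(u)\subseteq\{0,1\}$ be the supports of $\hf_a(y,\cdot)$ and $\hf_b(u,\cdot)$. Then $A(00)=B(00)=\{0,1\}$, and
\begin{equation}\label{eq:disj}
R(y,u)\ne0\ \text{ and }\ (y,u)\ne(00,00)\quad\Longrightarrow\quad A(y)\cap B(u)=\emptyset .
\end{equation}
Lemma \ref{lem:cuts}(ii) gives $y_i$ with $A(y_i)=\{i\}$ and $\hf_{\mathcal V\setminus a}(y_i,1-i)\ne0$. So there is $u_i$ with $R(y_i,u_i)\neq0$ and $B(u_i)=\{1-i\}$. By \eqref{eq:disj}, the submatrix of $R$ on rows $00,y_0,y_1$ and columns $00,u_0,u_1$ is diagonal, with nonzero diagonal.

Let $y_*,u_*$ be the remaining row and column. Put $n_a=2-|A(y_*)|$, $n_b=2-|B(u_*)|$ and $n=n_a+n_b$. Let $L$ be generated by the entries of the factors in $U$, and let $d$ be the transcendence degree over $L$ of the eight slopes on the legs. The factors $\hf_a,\hf_b$ have $4+n$ zeros, and $z$ has two slopes. Lemma \ref{lem:count} gives
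\begin{equation}\label{eq:d}
d\ge n+2 .
\end{equation}

Suppose that $n\le1$, say $n_b=0$. By \eqref{eq:disj}, column $u_*$ vanishes and row $y_*$ has at most $n$ nonzero entries. So $R$ has at most $3+n$ nonzero entries. Lemma \ref{lem:env} gives $d\le n$, contradicting \eqref{eq:d}. Hence $n\ge2$.

Next, the four slopes on the legs at $a$ are algebraic over the field generated by $L$ and the four slopes on the legs at $b$. To see this, rename the rows $00,y_0,y_1$ as $y,y',y''$, so that $y'$ differs from $y$ only in the first bit and $y''$ only in the second. Let $u,u',u''$ be the matching columns. On leg $l\in\{1,2\}$, perturb the gauge acting on $f_U$: add $\alpha_l$ times the other row to the row selected by $y$, and $\beta_l$ times the selected row to the other one. The four vanishing entries $R(y,u')$, $R(y,u'')$, $R(y',u)$, $R(y'',u)$ have derivatives
\[
\alpha_1R(y',u'),\quad \alpha_2R(y'',u''),\quad \beta_1R(y,u)+\alpha_2R(y_*,u),\quad \beta_2R(y,u)+\alpha_1R(y_*,u).
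\]
These forms are independent. So the four slopes are an isolated solution of polynomial equations over the stated field, and are algebraic over it.

Thus $d$ is the transcendence degree of the slopes on the legs at $b$ alone, and $d\le4$. The same holds with $a$ and $b$ exchanged. By \eqref{eq:d}, $n=2$ and $d=4$, and we may assume $n_a\le1$. Then no $A(y)$ is empty, so column $00$ of $R$ has only one nonzero entry. Hence $\det f_U(\cdot,\cdot,\rho,\rho')=0$, where the $0$-th rows $\rho,\rho'$ of the gauges are inserted on the legs at $b$. This determinant is a nonzero polynomial in $\rho,\rho'$ by Lemma \ref{lem:generic}(ii), since for the equality tensor it equals $\rho_0\rho_0'\rho_1\rho_1'$. So the slopes on the legs at $b$ are algebraically dependent over $L$, contradicting $d=4$.
\end{proof}

Let $\Gamma$ have $n_J$ junctions and $n_C$ chords. Contract every chord to a point. We call the vertices of the resulting loopless multigraph $\Gamma^*$ \emph{nodes}. By Lemmas \ref{lem:vertex} and \ref{lem:chord}, every node has degree two or is a junction of $\Gamma^*$. So every block of $\Gamma^*$ is a cycle, possibly of length two. Each junction of $\Gamma^*$ joins two blocks. Hence there are $n_J+n_C+1$ cycles, of total length $|\mathcal E|-n_C$.

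Deleting the edges of a cycle $C$ of $\Gamma^*$ splits $\Gamma$ into one part for each node $v\in C$. This part has two legs. Let $N_{v,C}$ be its transformed contraction, and let $E_{v,C}$ be that of its complement. By Lemma \ref{lem:cuts}(i), we can define
\[
\omega(v,C)=\begin{cases}
0&\text{if $E_{v,C}$ has support $\{00,11\}$},\\
1&\text{if one leg is free},\\
2&\text{if no leg is free and $E_{v,C}$ has support $\{00,01,10\}$}.
\end{cases}
\]
Let $\gamma(v)$ be $0$ for a node of degree two, $3$ for a junction of $\Gamma$, and $6$ for a contracted chord. Put $\zeta(v)=\gamma(v)+\sum_{C\ni v}\omega(v,C)$.

\begin{lemma}\label{lem:zeros}
The transformed factors belonging to a node $v$ have at least $\zeta(v)$ zeros, and
\[
\sum_v\zeta(v)\ge2|\mathcal E|+n_J+2n_C-2 .
\]
\end{lemma}

\begin{proof}
A node of degree two has exactly $1,1,2$ zeros for $\omega=0,1,2$, respectively. For the other nodes, the contraction of the rest of the graph is the tensor product of the two matrices $E_{v,C}$.

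At a junction, let the two values of $\omega$ be $(0,0)$, $(0,1)$, $(0,2)$, $(1,1)$, $(1,2)$ or $(2,2)$. Then \eqref{eq:face} gives at least $3,4,5,5,7,8$ zeros, respectively, which suffices.

At a chord $\{a,b\}$ all legs are fixed. Let $(x,x')$ and $(y,y')$ range over the two supports, not both equal to $00$. Then $\hf_a(x,y,i)\hf_b(x',y',i)=0$ for $i=0,1$. For the values $(0,0)$ and $(0,2)$ of $\omega$, these are $6$ and $8$ disjoint pairs of entries, each containing a zero. For $(2,2)$, taking $x'=y'=0$ gives six zeros of $\hf_a$, and symmetrically there are six zeros of $\hf_b$. This proves the first claim.

Next we show that $\sum_{v\in C}\omega(v,C)\ge2(|C|-1)$ for each cycle $C$. Suppose that $\omega(v,C)=0$ for some $v$. The diagonal matrix $E_{v,C}$ is the product of the invertible non-negative matrices $N_{u,C}$, $u\ne v$. Each of these has a non-negative inverse, so it has exactly two nonzero entries. By Lemma \ref{lem:cuts}(i), $\omega(u,C)=2$ for all $u\neq v$. Suppose instead that $\omega$ never vanishes on $C$. Any two edges of $C$ form a cut, so at most one edge is free, and at most two nodes have $\omega=1$. The inequality holds in both cases. Summing over the cycles gives
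\[
\sum_v\zeta(v)\ge3n_J+6n_C+2(|\mathcal E|-n_C)-2(n_J+n_C+1),
\]
which is the stated bound.
\end{proof}

\subsection{Completion of the proof}

Let $\Gamma$ be arbitrary again, and let one of the schemes be exact for a generic GM. Exactness is preserved when vertex sets are contracted. Indeed, an admissible gauge restricts to an admissible gauge on the surviving edges, its distribution is a marginal of $p_{\mathcal G}$, and taking marginals does not increase $\mathrm{KL}$.

\medskip
\noindent{\bf The shape of a piece.}
Let $K$ be a piece that is not plain. Contract each vertex of $K$ with the branches attached to it by bridges. By Lemma \ref{lem:generic}(i), we obtain a generic GM on $K$ for which the scheme is exact. Lemma \ref{lem:attain} gives a product gauge. It creates at most $2|\mathcal E(K)|$ zeros, so Lemma \ref{lem:zeros} gives
\[
n_J+2n_C\le2 .
\]
Since $K$ is not a cycle, $(n_J,n_C)$ is $(1,0)$, $(2,0)$ or $(0,1)$. So $K$ is a 2-chain, a 3-chain or a chorded cycle. For G-BP there are no free edges, and the last case is excluded.

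\medskip
\noindent{\bf At most one piece is not plain.}
Suppose that $K$ and $K'$ are two such pieces. Let $g$ be the bridge leaving $K$ towards $K'$. Contract everything between $g$ and $K'$ into the vertex where this route enters $K'$, and contract all other branches as before. By Lemma \ref{lem:generic}(i), we obtain a generic GM on $K\cup\{g\}\cup K'$. By Lemma \ref{lem:attain}, it has a product gauge. If $g$ is fixed, then $\hf_K(1)\hf_{K'}(1)=0$. In that case we may assume $\hf_K(1)=0$, by symmetry.

Let $r$ be the end of $g$ in $K$. Choose a rational vector that is a strictly positive combination of the two rows of the gauge of $g$ at $r$, and contract $f_r$ with it. This gives a generic GM on $K$. Its transformed factor at $r$ is a positive combination of the two slices $\hf_r(\cdot,x_g)$. Our gauge restricts to a product gauge for this GM. Indeed, if $g$ is free, both values of $x_g$ induce the same distribution on $K$. If $g$ is fixed, $x_g=1$ contributes nothing.

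Apply Lemma \ref{lem:zeros} to this GM. Each of its zeros at $r$ is a zero of both slices of $\hf_r$, so it gives two conditions on $f_r$. We claim that the node $v$ containing $r$ now yields at least $\zeta(v)+2$ conditions.
\begin{itemize}
\item If $r$ is a junction or has degree three in $K$, it has at least two zeros, by Lemma \ref{lem:zeros} or Lemma \ref{lem:cuts}(ii). Doubling them proves the claim.
\item If $r$ has degree two in $K$ and $\omega$ is $0$ or $2$, doubling gives $2$ or $4$ conditions, as claimed.
\item If $r$ has degree two in $K$ and $\omega=1$, doubling gives two zeros, in which the fixed edge of $K$ at $r$ has value $1$. Setting this edge to $0$ leaves a $2\times2$ slice of $\hf_r$, indexed by the free edge and $g$. If $g$ is free, the slice has rank one by \eqref{eq:face}. If $g$ is fixed, its column $x_g=1$ vanishes, because $\hf_K(1)=0$ and the other factors are positive on the face. Its vanishing determinant is the third condition.
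\end{itemize}
So the generic factors at the vertices of $K$ satisfy at least $2|\mathcal E(K)|+n_J+2n_C$ conditions. None of them depends on the gauge of $g$, so they involve only $2|\mathcal E(K)|$ slopes. Lemma \ref{lem:count} gives $n_J=n_C=0$. Then $K$ is a cycle, a contradiction. This proves (c)$\Rightarrow$(a) in Theorems \ref{thm:mf} and \ref{thm:bp}. \qed

\end{document}
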